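# Double Learning Without Double the Data: The Optimal Black-Box Correction of Maximization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that selects the ads it scores highest tends to overestimate them, even when each prediction is unbiased. Double learning removes this maximization bias for any learner and under any covariate shift, but it needs a second training set as large as the first. We determine how much of that second set is necessary. Suppose that a black-box learner is trained on $m$ examples, that $\delta m$ fresh examples are available, and that $\gamma$ bounds the variance one retraining contributes to a test-set average. For polynomially small $\gamma$ and subpolynomially many retrainings, the minimax mean squared error in estimating the realized bias is

$$\gamma^{\omega(\delta)+o(1)},\qquad \omega(\delta)=\frac2\pi\arcsin\frac{\delta}{2-\delta}.$$

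With polynomially many retrainings allowed, consistent correction is possible if and only if the number of fresh examples grows faster than $m/\log m$. Both limits are attained by an explicit meta-algorithm that retrains $O(\log^{3/2}m)$ times offline. It assumes no model for the features or labels, no overlap between training and test data, and no smoothness of the learner or the selection rule. It keeps the ranking and adds one table lookup at serving time.

## 1 Introduction

An advertising platform uses its click-through rate (CTR) model both to choose ads and to price them. The pipeline has three steps.

(1) The platform trains a model on logged impressions.

(2) It scores a pool of candidate ads and selects those with the highest scores.

(3) It bids on the selected ads according to their predicted CTRs.

Step (2) favors ads whose prediction errors happen to be positive, so the bids in Step (3) are too high. Fan, Si and Zhang (2023) identify this *maximization bias* as an obstacle to calibration. They propose to measure it by retraining the model and comparing predictions on unlabeled test data. The next example shows that the result depends on how the model is retrained.

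**Example 1.** Every ad has CTR 0.5 and three logged impressions. The learner predicts 0.6 if at least two were clicked, and 0.4 otherwise. It is unbiased, and the platform selects the ads scored 0.6. Now keep each impression with probability $\rho$, redraw the others, and retrain. The mean new prediction on the selected ads is

$$0.5+0.1\cdot\frac{3\rho+\rho^3}{4}.$$

Changing only the random seed corresponds to $\rho=1$ and returns 0.6. Following the tangent at $\rho=1$ down to zero, as a first-order correction does, returns 0.45. The correct value 0.5 lies at $\rho=0$.

Retraining at $\rho=0$ is double learning (van Hasselt, 2010), which doubles the data. A small labeled validation set is no direct substitute. Its labels come from ads that were displayed in the past, while the new model may select ads unlike any of them. The correction of Fan et al. needs no extra labels and is intended for arbitrary learners, but its analysis concerns generalized linear models with Gaussian test features. This leaves open what can be achieved for an arbitrary learner with less than double the data.

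We answer this question in the black-box model. Our contributions are as follows.

(1) We find the minimax exponent. A fraction $\delta$ of the second training set buys a fraction $\omega(\delta)$ of the correct digits that double learning guarantees, and no more. The threshold for consistency is $m/\log m$ fresh examples.

(2) We give a meta-algorithm that attains these limits with a signed average of a few partially refreshed retrainings. It estimates the bias of the selection actually made, however that selection depends on the training data.

(3) We bound the single quantity $\gamma$ on which the guarantee depends. It is polynomially small for regularized logistic regression and for a class of neural networks, with dimension proportional to the sample size.

## 2 Related Work

The bias of a selected estimate is known in decision analysis as the optimizer's curse (Smith and Winkler, 2006). McMahan and Muralidharan (2012), Fan et al. (2023) and Somani et al. (2026) study calibration after selection in auctions and ranking systems. Bai et al. (2021) and Li and Sur (2025) analyze calibration in high dimensions for linear scores and Gaussian features. Gupta, Huang and Rusmevichientong (2024) correct the in-sample value of an optimized decision by perturbing approximately Gaussian inputs. Each of these guarantees uses the structure of the model or of its noise.

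Resampling avoids such structure, but the bootstrap and the jackknife are inconsistent when the dimension is proportional to the sample size (El Karoui and Purdom, 2018; Clarté et al., 2024). Unbiased variance estimators for a general statistic require two disjoint samples (Wang and Lindsay, 2014; Xu, Zhu and Shao, 2022). Wild refitting gives upper bounds on black-box prediction error (Wainwright, 2025). Kim and Barber (2023) and Luo and Barber (2024) prove that assumption-free black-box tests need several times the training data. We follow their notion of black-box access.

Our tools have a long history. Extrapolation in a noise level underlies SIMEX (Cook and Stefanski, 1994). The power series we extrapolate comes from the decomposition of Efron and Stein (1981). Logarithmic gains from extrapolation appear in species estimation (Orlitsky, Suresh and Wu, 2016), and complex analysis gives sharp exponents for population recovery (Polyanskiy, Suresh and Wu, 2017). The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and our weights are a form of sinc interpolation (Stenger, 1993). The contribution here is the guarantee for arbitrary learners and data-dependent selections, with the exact exponent and a lower bound against all adaptive black-box procedures.

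## 3 Preliminaries and Problem Setting

The training set $S=(Z_1,\dots,Z_m)$ consists of independent labeled examples from an unknown distribution $P$. Test features have distribution $Q$, which need have no relation to $P$. We treat $Q$ as known, since it may be the empirical distribution of an unlabeled candidate pool. Write $\langle g,h\rangle=\mathbb E_Q[gh]$ and $\|g\|^2=\langle g,g\rangle$. Measurability is assumed throughout.

A *learner* $A$ maps a training set and a random seed to a predictor with values in $[0,1]$. The deployed predictor and the mean predictor are

$$f=A(S,U),\qquad \mu(x)=\mathbb E_{S,U}\,f(x).$$

A *selection* is a function $v$ on the test space with $\|v\|\le1$. It may depend arbitrarily on $S$, $U$ and other randomness. For the top $\alpha$ fraction of ads, take $v=\mathbf 1_{\rm selected}/\sqrt\alpha$. Selections made by auctions or under budget constraints are also allowed.

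**Remark: the two biases.** If $p$ is the true CTR, the error on the selection is

$$\langle v,f-p\rangle=\underbrace{\langle v,f-\mu\rangle}_{\text{maximization bias}}+\underbrace{\langle v,\mu-p\rangle}_{\text{model bias}}.$$

This follows the distinction drawn by Fan et al. The first term has mean zero when $v$ is fixed in advance. The second cannot be identified without further assumptions when the training and test supports are disjoint. Since $\langle v,f\rangle$ is known, removing maximization bias amounts to estimating

$$\tau=\langle v,\mu\rangle .$$

We are given $N$ *fresh* examples from $P$. A *black-box procedure with $B$ retrainings* sees $S,U,f,v,Q$ and the fresh examples. It may call $A$ at most $B$ times, on any data sets and seeds, chosen adaptively. It then outputs an estimate $\hat\tau$. The fresh examples and the procedure's own randomness are independent of $(S,U,v)$.

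For $\rho\in[0,1]$, form $S^\rho$ by independently keeping each $Z_i$ with probability $\rho$ and otherwise replacing it by a new draw from $P$. Let $f^\rho$ be the predictor trained on $S^\rho$ with a new seed. The *retraining noise* of $(A,P,Q)$ is

$$\gamma=\sup_{\rho\in[0,1]}\ \mathbb E_S\ \sup_{\|h\|\le1}\operatorname{Var}\big(\langle h,f^\rho\rangle\mid S\big).\tag{1}$$

Double learning uses $m$ fresh examples and outputs $\langle v,f^0\rangle$. Its mean squared error is at most $\gamma$.

The noise $\gamma$ measures the largest eigenvalue of a covariance operator. The maximization bias can be as large as the square root of the trace of the covariance of $f$. For example, independent errors of constant size on $d$ equally weighted ads give $\gamma=O(1/d)$ and a bias of constant size. This is the regime of interest.

## 4 Quantifying the Data Needed to Remove Maximization Bias

Let $R(m,N,B,\bar\gamma)$ be the minimax value of $\mathbb E(\hat\tau-\tau)^2$. The infimum is over black-box procedures, and the supremum is over all $(A,P,Q,v)$ with $\gamma\le\bar\gamma$. Define

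$$\omega(\delta)=\frac2\pi\arcsin\frac{\delta}{2-\delta}.$$

This function satisfies $\delta/\pi\le\omega(\delta)\le\delta$, with $\omega(2/3)=1/3$ and $\omega(1)=1$.

**Theorem 4.1.** *Fix $a\in(0,1)$ and let $m\to\infty$.*

*(i) If $N=\lfloor\delta m\rfloor$ for a fixed $\delta\in(0,1)$, and $\log^{3/2}m\le B\le m^{o(1)}$, then*

$$R(m,N,B,m^{-a})=m^{-a\,\omega(\delta)+o(1)}.$$

*(ii) If $\log^{3/2}m\le B\le m^{O(1)}$, then*

$$R(m,N,B,m^{-a})\to0\quad\Longleftrightarrow\quad \frac{N\log m}{m}\to\infty .$$

**Remark:** 1. Part (ii) shows that a vanishing fraction of extra data suffices. It also shows that some extra data is necessary. With $N=0$, no combination of polynomially many bootstrap, jackknife, reshuffled or reseeded retrainings is uniformly consistent on this class.

2. Two training sets of size $m$ drawn from $(1+\delta)m$ examples share at least a fraction $1-\delta$ of their points. A procedure can therefore observe the curve of Example 1 only on $[1-\delta,1]$. The exponent $\omega(\delta)$ is the harmonic measure of this segment in the slit unit disc, seen from the origin.

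The upper bounds come from Section 5. The lower bounds come from the following finite-sample statement.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1)$, $N\le\delta m$, $B\ge1$ and $C/m\le\bar\gamma\le1$. Put $\omega=\omega(\delta)$ and $\sigma=c\sqrt{\bar\gamma}/(B^2\sqrt{\log m})$. Then*

$$R(m,N,B,\bar\gamma)\ \ge\ \frac{c\,\sigma^{2\omega}}{\big(1+\omega\log(1/\sigma)\big)^6}-\bar\gamma .$$

*This holds even for learners with zero model bias, with $v$ the indicator of the ads that $f$ scores highest.*

All proofs are in Appendix A.

## 5 Refresh-and-Extrapolate Debiasing Meta-algorithm

The algorithm rests on the expansion

$$\mathbb E[f^\rho\mid S]=\sum_{k=0}^m\rho^kA_k(S),\qquad A_0=\mu,\qquad \sum_k\mathbb E\|A_k(S)\|^2\le1,\tag{2}$$

whose terms are orthogonal. It holds for every learner. We need nodes $\rho_j\ge1-\delta$ and small weights $w_j$ such that $\sum_jw_j\rho_j^k$ is close to one for $k=0$ and close to zero for every $k\ge1$. Then $\sum_jw_jf^{\rho_j}$ has conditional mean close to $\mu$ *in norm*. This is why the selection may depend on $S$ in any way.

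---

**Algorithm 1** Refresh-and-extrapolate debiasing

**Input:** the learner $A$, the training set $S$, $N$ fresh examples, and parameters $\delta\in(0,1)$ and $\sigma\in(0,1/e]$.

1. Set $s=\delta/(2-\delta)$, $\theta=\arcsin s$, $y=\pi/2-\theta$, $\ell=\log(1/\sigma)$, $\nu=2\ell/\pi$ and $B=\lceil2\ell^{3/2}/\pi^2\rceil$.

2. For $j=1,\dots,B$, set $t_j=(j-\tfrac12)\pi/\nu$ and
$$\rho_j=\frac{\cosh t_j-s}{\cosh t_j+s},\qquad w_j=(-1)^{j-1}\frac{4\pi\theta\cosh(\nu y)}{\nu}\cdot\frac{t_j\,e^{-t_j^2-y^2}}{(t_j^2+y^2)\big(t_j^2+(\pi-y)^2\big)}.$$

3. For each $j$, mark every position of $S$ independently with probability $1-\rho_j$. Fill the marked positions with the fresh examples in order, and train $f_j$ with a new seed. If more than $N$ positions are marked, set $f_j=0$. All retrainings share the same fresh examples.

4. **Output** $g=\sum_{j\le B}w_jf_j$ and $\hat\tau=\langle v,g\rangle$.

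---

**Theorem 5.1.** *Suppose that $\gamma\le\sigma^2$ and $N\ge\delta m+\sqrt{m\log(1/\sigma)}$. For every learner, all distributions $P$ and $Q$, and every selection $v$,*

$$\sqrt{\mathbb E\langle v,g-\mu\rangle^2}\ \le\ \eta:=\frac{58\,\sigma^{\omega(\delta)}}{\sqrt{1-\delta}}.$$

*Moreover, $\sup_x|g(x)|\le\sigma^{\omega(\delta)-1}/\sqrt{1-\delta}$.*

The ensemble $g$ can be very noisy at a single ad, and it is never served. We use it offline to fill a lookup table. Sort the test population by $f$ into $M$ bins of equal mass, breaking ties at random, and let $\mathbf 1_b$ be the indicator of bin $b$. On each bin, let $\tilde f$ be the average of $g$, clipped to $[0,1]$. The platform ranks by $f$ and bids with $\tilde f$.

**Corollary 5.2.** *Under the conditions of Theorem 5.1,*

$$\mathbb E\sum_{b=1}^M\big|\langle\mathbf 1_b,\tilde f-\mu\rangle\big|\le\sqrt M\,\eta .$$

With zero model bias, the sum is the expected calibration error over these bins. It bounds $|\langle\mathbf 1_{\text{top }\alpha},\tilde f-p\rangle|$ for all multiples $\alpha$ of $1/M$ at once, so the selected fraction need not be known.

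Fan et al. assume that the logit is unbiased, rather than the probability. In that case we let $A$ output a bounded logit, rescaled to $[0,1]$, and the true CTR is a nonlinear function of $\mu$. The method extends to this setting.

**Corollary 5.3.** *Fix $\delta\in(0,1)$ and a continuous function $\psi$ on $[0,1]$, and let $N\ge\delta m$. Some black-box procedure estimates $\langle v,\psi(\mu)\rangle$ with mean squared error tending to zero as $m\to\infty$ and $\bar\gamma\to0$, uniformly over all instances with $\gamma\le\bar\gamma$. If $\psi$ is a polynomial, the error is $O\big((\bar\gamma+1/m)^c\big)$ for some $c=c(\delta,\deg\psi)>0$.*

## 6 Learners with Small Retraining Noise

The noise $\gamma$ is small whenever changing a small fraction of a typical training set has a small effect on the predictor. In this section the seed is fixed.

**Proposition 6.1.** *Let $\mathcal G$ be a collection of training sets with $P^m(\mathcal G)\ge1-1/m$. Suppose that for some $L$ and some $\kappa\in(0,1]$,*

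$$\|A(S)-A(S')\|^2\le L\,(k/m)^\kappa$$

*whenever $S,S'\in\mathcal G$ differ in $k$ positions. Then $\gamma\le2Lm^{-\kappa/2}+4/m$.*

Consider models $x\mapsto\phi(Wx,b)\in[0,1]$, where $W$ is the first-layer matrix and the remaining parameters $b$ lie in a closed convex set. Assume the following for some $K\ge1$.

- The map $\phi$ is $K$-Lipschitz. The gradient of the loss in $(Wx,b)$ is $K$-Lipschitz and has norm at most $K$.
- The training feature matrix has operator norm at most $K\sqrt m$ with probability at least $1-1/m$.
- The test features satisfy $\|\mathbb E_Qxx^\top\|_{\rm op}\le K^2$.

The first condition holds for logistic regression. It also holds for tanh networks of bounded width and depth, with bounded upper-layer weights and logistic loss. The second holds for uniformly sub-Gaussian features of dimension $O(m)$. Nothing is assumed about how the labels are generated.

**Corollary 6.2.** *Under these conditions $\gamma=O_K(m^{-1/2})$ for both of the following learners:*

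*(i) projected gradient descent on the average loss, from a fixed initialization, with step sizes summing to at most $K$;*

*(ii) the minimizer of a convex average loss plus a $(1/K)$-strongly convex penalty.*

For these learners, $\delta m$ fresh examples estimate the maximization bias of any selection with mean squared error at most $m^{-\omega(\delta)/2+o(1)}$.

## 7 Conclusion

We determined the amount of fresh data needed to correct maximization bias for a black-box learner, and gave an explicit method that attains the optimal exponent. The results are theoretical. For small $\delta$ the rate is slow, and Theorem 4.1 shows that a faster rate requires more knowledge of the instance or polynomially many retrainings. Two questions remain open. One is the exact exponent when polynomially many retrainings are allowed. The other is whether consistency requires the bound in (1) only at $\rho=0$.

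## Appendix A. Proofs

We use four known facts.

**(F1) Orthogonal decomposition** (Efron and Stein, 1981; O'Donnell, 2014, Chapter 8). A square-integrable function of independent variables $Z_1,\dots,Z_m$ is an orthogonal sum of terms indexed by subsets $I\subseteq[m]$. The term for $I$ depends only on $(Z_i)_{i\in I}$ and has mean zero in each of these variables.

**(F2) Bounded differences** (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). If changing the $i$th of several independent variables changes $F$ by at most $c_i$, then $\operatorname{Var}F\le\frac14\sum_ic_i^2$.

**(F3) Sheppard's formula.** Two jointly Gaussian standard variables with correlation $r$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin r$.

**(F4) Sums of rank-one matrices** (Oliveira, 2010, Lemma 1 with $t=1$, rescaled). Let $Y_1,\dots,Y_d$ be i.i.d. vectors in a Euclidean space with $\|Y_1\|\le1$ and $\|\mathbb EY_1Y_1^\top\|_{\rm op}\le\lambda$. Then

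$$\mathbb P\Big(\big\|\tfrac1d\textstyle\sum_xY_xY_x^\top\big\|_{\rm op}\ge2\lambda\Big)\le4d^2e^{-d\lambda/24}.$$

*Proof of Equation (2).* Apply (F1) to $\mathbb E_UA(S,U)(x)$ for each $x$, and let $A_k$ collect the terms with $|I|=k$. Given $S$, the term for $I$ evaluated at $S^\rho$ has mean zero if any position of $I$ is refreshed. It is unchanged otherwise, which happens with probability $\rho^{|I|}$. Orthogonality gives $\sum_k\mathbb E\|A_k\|^2\le\mathbb E\|f\|^2\le1$. ∎

### A.1 The upper bound

We use the notation of Algorithm 1 and write $\omega=\omega(\delta)=2\theta/\pi$. Note that

$$\cos y=s,\qquad e^{\nu y}=\sigma^{\omega-1},\qquad y\ge\sin y=\frac{2\sqrt{1-\delta}}{2-\delta}\ge\sqrt{1-\delta}.\tag{3}$$

**Lemma A.1.** *The nodes satisfy $1-\delta\le\rho_j<1$, and*

$$\sum_{j\le B}|w_j|\le\frac{\sigma^{\omega-1}}y,\qquad \sup_{k\ge0}\Big|\sum_{j\le B}w_j\rho_j^k-\mathbf 1\{k=0\}\Big|\le\Big(55+\frac1y\Big)\sigma^\omega .$$

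*Proof.* Let $\rho(t)=(\cosh t-s)/(\cosh t+s)$. For real $t$ we have $1>\rho(t)\ge(1-s)/(1+s)=1-\delta$. On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}\cosh t\ge0$, so $\rho$ is analytic there and $|\rho|\le1$. Also $\rho(iy)=0$.

Define $w_j$ by the formula of Algorithm 1 for all $j\ge1$. Since $(\pi-y)^2=(\pi/2+\theta)^2\ge2\pi\theta$ and $t/(t^2+y^2)\le1/(2y)$,

$$|w_j|\le\frac{e^{\nu y}}{\nu y}\,e^{-t_j^2}.$$

The value $e^{-t_j^2}$ is at most the average of $e^{-t^2}$ over $[(j-1)\pi/\nu,\,t_j]$. Hence, for every integer $b\ge0$,

$$\sum_{j>b}|w_j|\le\frac{2e^{\nu y}}{\pi y}\int_{b\pi/\nu}^\infty e^{-t^2}dt\le\frac{\sigma^{\omega-1}}y\,e^{-(b\pi/\nu)^2}.\tag{4}$$

The case $b=0$ is the first inequality of the lemma. Since $B\pi/\nu\ge\sqrt\ell$, the terms with $j>B$ have total weight at most $\sigma^\omega/y$.

For an integer $k\ge0$, consider

$$F(t)=\rho(t)^k\,\frac{\cosh(\nu y)}{\cos(\nu t)}\cdot\frac{2\theta\,e^{-t^2-y^2}}{(t-iy)(\pi-y+it)}.$$

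Its only possible poles in the strip are $iy$ and the points $t_j=(j-\frac12)\pi/\nu$ for $j\in\mathbb Z$. Since $\pi-2y=2\theta$, the residue at $iy$ is $\mathbf 1\{k=0\}$. The residues at $t_j$ and $-t_j$ are complex conjugates. We have

$$\operatorname{Re}\frac1{(t-iy)(\pi-y+it)}=\frac{\pi t}{(t^2+y^2)(t^2+(\pi-y)^2)}\qquad(t\in\mathbb R),$$

and the derivative of $\cos(\nu t)$ at $t_j$ is $(-1)^j\nu$. So these two residues sum to $-w_j\rho_j^k$.

Integrate $F$ around the rectangle with sides $\operatorname{Im}t=\pm\pi/2$ and $\operatorname{Re}t=\pm J\pi/\nu$, and let the integer $J$ tend to infinity. On the vertical sides $|\cos\nu t|\ge1$, so the Gaussian factor makes their contribution vanish. At $t=x\pm i\pi/2$ we have $|\cos\nu t|\ge\sinh\ell$, and each linear factor in the denominator has modulus at least $\sqrt{x^2+\theta^2}$. Since $\int_{\mathbb R}2\theta/(x^2+\theta^2)\,dx=2\pi$, the residue theorem gives

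$$\Big|\mathbf 1\{k=0\}-\sum_{j\ge1}w_j\rho_j^k\Big|\le\frac{2e^{\pi^2/4}\cosh(\nu y)}{\sinh\ell}\le55\,\sigma^\omega .$$

The last step uses (3) and $\ell\ge1$. Adding the tail $j>B$ completes the proof. ∎

*Proof of Theorem 5.1.* Extend the fresh sample by further independent draws. Let $f_j^\circ$ be the predictor that Step 3 would return if it never ran out of examples. Given $(S,v)$, it has the law of $f^{\rho_j}$ given $S$. Put $\bar f_j=\mathbb E[f_j^\circ\mid S]$. Then

$$\langle v,g-\mu\rangle=\Big\langle v,\sum_jw_j\bar f_j-\mu\Big\rangle+\sum_jw_j\langle v,f_j^\circ-\bar f_j\rangle+\sum_jw_j\langle v,f_j-f_j^\circ\rangle .$$

For the first term, we use $\|v\|\le1$. By (2), orthogonality and Lemma A.1,

$$\mathbb E\Big\|\sum_jw_j\bar f_j-\mu\Big\|^2=\sum_k\Big(\sum_jw_j\rho_j^k-\mathbf 1\{k=0\}\Big)^2\mathbb E\|A_k\|^2\le\Big(55+\frac1y\Big)^2\sigma^{2\omega}.$$

For the second term, (1) gives $\mathbb E\langle v,f_j^\circ-\bar f_j\rangle^2\le\gamma\le\sigma^2$.

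For the third term, the number of marked positions is binomial with mean at most $\delta m$. By Hoeffding's inequality it exceeds $N$ with probability at most $e^{-2\ell}=\sigma^2$. Hence $\mathbb E\langle v,f_j-f_j^\circ\rangle^2\le\sigma^2$.

Minkowski's inequality needs no independence between the retrainings, and it gives

$$\sqrt{\mathbb E\langle v,g-\mu\rangle^2}\le\Big(55+\frac1y\Big)\sigma^\omega+2\sigma\sum_j|w_j|\le\Big(55+\frac3y\Big)\sigma^\omega .$$

Both claims now follow from (3) and $|g|\le\sum_j|w_j|$. ∎

*Proof of Corollary 5.2.* Treat the tie-breaking variable as an extra test coordinate that $A$ ignores. This does not change $\gamma$. Theorem 5.1 with $v=\sqrt M\,\mathbf 1_b$ gives $\mathbb E|\langle\mathbf 1_b,g-\mu\rangle|\le\eta/\sqrt M$. Clipping cannot increase this error, because the average of $\mu$ over a bin lies in $[0,1]$. Sum over $b$. ∎

*Proof of Corollary 5.3.* By linearity and the Weierstrass theorem, it suffices to treat $\psi(z)=z^k$ with $k\ge1$. Split the fresh sample into $k$ batches of size $\lfloor N/k\rfloor$. Put

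$$\delta'=\frac\delta{2k},\qquad\omega'=\omega(\delta'),\qquad\sigma_k^2=\bar\gamma+\frac1m,\qquad\sigma_{j-1}=\sigma_j^{\omega'/(2k)}.$$

Run Algorithm 1 on batch $j$ with parameters $(\delta',\sigma_j)$ and independent randomness, and call the result $g_j$. For large $m$ and small $\bar\gamma$, every run meets the conditions of Theorem 5.1. Our estimate is $\langle v,g_1\cdots g_k\rangle$, and

$$\langle v,g_1\cdots g_k-\mu^k\rangle=\sum_{j=1}^k\big\langle v\,g_1\cdots g_{j-1}\,\mu^{k-j},\ g_j-\mu\big\rangle .$$

In the $j$th term, the left function and $S$ are jointly independent of batch $j$ and of the randomness of run $j$. The norm of that function is at most $1$ for $j=1$, and is $O(\sigma_{j-1}^{-k})=O(\sigma_j^{-\omega'/2})$ for $j\ge2$. By Theorem 5.1 the term has root mean square $O(\sigma_j^{\omega'/2})=O(\sigma_1^{\omega'/2})$. This is a fixed positive power of $\sigma_k$. ∎

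### A.2 The lower bound

We first construct two power series that nearly agree on $[1-\delta,1]$ but differ at zero.

**Lemma A.2.** *Let $\delta\in(0,1)$, $\sigma\le e^{-2}$ and $\Lambda=(1+\omega\log(1/\sigma))^3$. There are power series $\xi_0,\xi_1$ with nonnegative coefficients such that $\xi_i(1),\xi_i'(1),\xi_i''(1)\le1/2$ and*

$$\sup_{[1-\delta,1]}|\xi_1-\xi_0|\le\sigma,\qquad \xi_1(0)-\xi_0(0)\ge c_0\,\sigma^\omega/\Lambda,$$

*where $c_0>0$ is absolute.*

*Proof.* Define $s,\theta,y,\ell,\nu$ as in Algorithm 1, so that $\nu\ge1$. The map $q=\cosh t$ sends the strip $|\operatorname{Im}t|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, and it identifies only $t$ with $-t$. Thus $H(q)=\cos(\nu t)$ is analytic on that domain.

If $\operatorname{Re}q\ge-1/(2\nu)$, then $|\operatorname{Im}t|\le\pi/2+1/\nu$, so $|H(q)|\le e/\sigma$. Cauchy's estimates give

$$|H^{(r)}(q)|=O(\nu^r/\sigma)\qquad\text{for }\operatorname{Re}q\ge0,\ \ 0\le r\le3.$$

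The map $q(z)=s(1+z)/(1-z)$ sends the unit disc into the right half-plane. Put

$$h(z)=\sigma(1-z)^6H(q(z))=\sum_kh_kz^k .$$

The coefficients $h_k$ are real. For $r\ge1$ we have $q^{(r)}(z)=2s\,r!/(1-z)^{r+1}$, so the factor $(1-z)^6$ cancels every pole that appears in the first three derivatives. Since $\nu s\le\nu\theta=\omega\ell$, both $h$ and $h'''$ are $O(\Lambda)$ on the disc. Parseval's identity gives $\sum_k(1+k^6)h_k^2=O(\Lambda^2)$. By Cauchy–Schwarz,

$$\sum_k(1+k^2)|h_k|\le C_0\Lambda$$

for an absolute constant $C_0\ge1$.

On $[1-\delta,1)$ we have $q(z)\ge1$, so $t$ is real and $|h|\le\sigma$. This extends to $z=1$ by continuity. At zero, (3) gives $h(0)=\sigma\cosh(\nu y)\ge\sigma^\omega/2$. Let $\xi_1$ and $\xi_0$ have as coefficients the positive and negative parts of $h_k/(2C_0\Lambda)$. ∎

*Proof of Theorem 4.2.* Let $d=\lceil C_1\log m/\bar\gamma\rceil$ and $n=m^{20}$. We choose the absolute constant $C_1$ large, then $C$ large, and then $c$ small. The hypothesis implies $m\ge C$. Take $\xi_0,\xi_1$ from Lemma A.2 and put

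$$\Phi_i=\frac14+\frac{\arcsin\xi_i}{2\pi},\qquad D=\Phi_1(0)-\Phi_0(0)\ge\frac{c_0\sigma^\omega}{2\pi\Lambda}.$$

Each $\Phi_i$ is a power series with nonnegative coefficients $\varphi_k$, and $\sum_kk^2\varphi_k=\Phi_i'(1)+\Phi_i''(1)=O(1)$.

**Step 1: a random instance for each $i\in\{0,1\}$.** Let $\Omega$ consist of $n$ independent uniform points of $[0,1]$. Let $P$ be uniform on $\Omega$, with a constant label. Let $Q$ be uniform on $d$ points outside $[0,1]$, and let seeds be uniform on $[n]$. Call a data set *valid* if it consists of $m$ distinct points of $\Omega$.

For each test point $x$, independently draw a centered Gaussian field $G_x(T,u)$, indexed by valid sets $T$ and seeds $u$. It has variance one, and its covariance at distinct arguments $(T,u)$ and $(T',u')$ is $\xi_i(|T\cap T'|/m)$. We index the sets by the serial numbers of their points, so the fields are independent of the locations of the points.

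Such a field exists. The kernel $|T\cap T'|$ and all its powers are positive semidefinite, and we have added $1-\xi_i(1)\ge1/2$ to the diagonal. In particular, all covariance matrices of the field have eigenvalues at least $1/2$.

Define $A(T,u)(x)=\mathbf 1\{G_x(T,u)>0\}$ on valid inputs, and $A=0$ on all other inputs. The selection is $v=f$. Because the supports are disjoint, we may set $p=\mu$ on the test points, so the model bias is zero.

**Step 2: with probability at least $7/8$, the instance has $\gamma\le\bar\gamma$.** Fix a valid $S$ and a value of $\rho$. Let $V$ be the randomness of one retraining: the indicator $e\in\{0,1\}^m$ of the kept positions, the new draws, and the seed. Let $Y_x$ be the function $V\mapsto f^\rho(x)$ minus its mean over $V$, viewed in the finite-dimensional space $L^2(V)$. Over the draw of the fields, the $Y_x$ are i.i.d. with norm at most one. Moreover,

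$$\sup_{\|h\|\le1}\operatorname{Var}\big(\langle h,f^\rho\rangle\mid S\big)=\Big\|\frac1d\sum_xY_xY_x^\top\Big\|_{\rm op}.\tag{5}$$

We bound $\|\mathbb EY_xY_x^\top\|_{\rm op}$. Let $\chi\in L^2(V)$ have mean zero and norm one, and let $V'$ be an independent copy of $V$. Outside an event of probability at most $7m^2/n$, the two seeds differ and no new draw repeats a point. There the two data sets are valid and share $e\cdot e'$ points. By (F3), and Cauchy–Schwarz on the exceptional event,

$$\mathbb E\langle\chi,Y_x\rangle_{L^2(V)}^2\le\sum_k\varphi_k\,\mathbb E\Big[\chi(V)\chi(V')\Big(\frac{e\cdot e'}m\Big)^k\Big]+\sqrt{7m^2/n}.$$

The $k$th expectation equals $m^{-k}\|\mathbb E[\chi\,e^{\otimes k}]\|^2$. It is therefore at most the supremum of $\operatorname{Var}F_\Gamma$ over tensors $\Gamma$ of unit Euclidean norm, where $F_\Gamma=m^{-k/2}\langle\Gamma,e^{\otimes k}\rangle$.

At most $km^{k-1}$ tuples $I\in[m]^k$ contain a given position $j$. So changing $e_j$ changes $F_\Gamma$ by at most $\big(\frac km\sum_{I\ni j}\Gamma_I^2\big)^{1/2}$. Each tuple contains at most $k$ positions, so (F2) gives $\operatorname{Var}F_\Gamma\le k^2/m$. Hence $\|\mathbb EY_xY_x^\top\|_{\rm op}=O(1/m)$, which is at most $\bar\gamma/8$ when $C$ is large.

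By (F4), the quantity (5) exceeds $\bar\gamma/4$ with probability at most $4d^2e^{-d\bar\gamma/192}\le m^{-6}$. Take a union bound over the multiples of $m^{-3}$ in $[0,1]$. Moving $\rho$ by $m^{-3}$ changes the law of $V$ by at most $m^{-2}$ in total variation, and so changes (5) by at most $5m^{-2}$. Also, $S$ is invalid with probability at most $m^2/n$.

Thus, outside an event of probability $3m^{-3}$ over the instance and $S$, the left side of (5) is at most $\bar\gamma/2$ for every $\rho$. It is always at most one. By Markov's inequality, with probability at least $7/8$ the instance has $\gamma\le\bar\gamma/2+24m^{-3}\le\bar\gamma$.

**Step 3: the target is close to $\Phi_i(0)$.** Given a valid $S$ and the seed, $\tau=\frac1d\sum_xf(x)\mu(x)$ is an average of i.i.d. variables in $[0,1]$. An independent training set is valid and disjoint from $S$ except with probability $2m^2/n$. By (F3), the common mean is within $2m^2/n$ of $\Phi_i(0)$. Therefore

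$$\mathbb E\big(\tau-\Phi_i(0)\big)^2\le\frac1{4d}+\frac{5m^2}n\le\frac1d.\tag{6}$$

**Step 4: the procedure cannot tell the two values of $i$ apart.** Condition on the $m+N$ observed examples, the deployed seed and the procedure's randomness. Their law does not depend on $i$. The examples are distinct except with probability $2m^2/n$, and we assume that they are.

The unobserved points of $\Omega$ are independent and have a continuous law. So a call containing any point other than the observed ones is almost surely invalid, and it reveals nothing. Any two valid calls therefore share at least $m-N\ge(1-\delta)m$ points.

Count the deployed model as the first call, so there are at most $b=B+1$ distinct valid calls. At each of them, give the procedure all the values $G_x(T,u)$, which can only help it.

For a fixed list of calls and one test point, let $\Sigma_0,\Sigma_1$ be the two covariance matrices of the answers. Their entries differ by at most $\sigma$, and their eigenvalues are at least $1/2$. So $E=\Sigma_1^{-1/2}\Sigma_0\Sigma_1^{-1/2}-I$ satisfies $\|E\|_F\le2b\sigma\le1/2$, and

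$$\mathrm{KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Sigma_1)\big)=\tfrac12\big(\operatorname{tr}E-\log\det(I+E)\big)\le2b^2\sigma^2 .$$

Let $\zeta$ be the vector of standardized innovations, under $i=0$, of all answers but the last. Given those answers, the divergence between the two laws of the last answer has the form $c'+(r\cdot\zeta)^2$. Here $c'\ge0$ and $r$ depend only on the list. Its expectation $c'+\|r\|^2$ is one term of the chain rule, so it is at most $2b^2\sigma^2$. The conditional divergence is thus at most $2b^2\sigma^2(1+\|\zeta\|^2)$ for every list.

When calls are chosen adaptively, the next answer has these same conditional laws, independently across test points. Under $i=0$ the innovations remain independent standard Gaussians, so $\mathbb E(1+\|\zeta\|^2)\le b$. Summing over calls and test points, the two transcripts have divergence at most

$$2db^4\sigma^2\le64\,C_1c^2\le1/32 .$$

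By Pinsker's inequality, and allowing for repeated examples, their total variation distance is at most $1/4$.

**Step 5: conclusion.** By Step 4, for some $i$ we have $|\hat\tau-\Phi_i(0)|\ge D/2$ with probability at least $3/8$.

Suppose that $D^2\ge128/d$. By (6), $|\tau-\Phi_i(0)|\le D/4$ with probability at least $7/8$. Together with Step 2, this shows that with probability at least $1/8$ we have both $\gamma\le\bar\gamma$ and $|\hat\tau-\tau|\ge D/4$. Hence some instance with $\gamma\le\bar\gamma$ has mean squared error at least $D^2/128$.

If instead $D^2<128/d$, then $D^2/128<\bar\gamma$. In both cases $R\ge D^2/128-\bar\gamma$, which proves the theorem. ∎

*Proof of Theorem 4.1.* For the upper bounds, run Algorithm 1 with $\sigma=m^{-a/2}$. For large $m$ it retrains at most $\log^{3/2}m$ times. Let $\delta_m=(N-\sqrt{m\log m})/m$.

In (i), use the parameter $\delta_m$, which tends to $\delta$. Theorem 5.1 gives mean squared error at most $m^{-a\omega(\delta)+o(1)}$. In Theorem 4.2 we have $\sigma=m^{-a/2+o(1)}$, and the term $\bar\gamma$ is negligible because $\omega(\delta)<1$. The two bounds match.

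In (ii), suppose that $N\log m/m\to\infty$, and use the parameter $\min(\delta_m,1/2)$. Since $\omega(\delta)\ge\delta/\pi$, the error tends to zero. Otherwise $N\le Km/\log m$ along a subsequence, for some constant $K$. Apply Theorem 4.2 with $\delta=K/\log m$. Then $\log(1/\sigma)=O(\log m)$ and $\omega\le\delta$, so $\omega\log(1/\sigma)=O(1)$. The risk stays bounded away from zero along the subsequence. ∎

### A.3 Bounds on the retraining noise

*Proof of Proposition 6.1.* Fix $S$, $\rho$ and $h$ with $\|h\|\le1$. Given $S$, the set $T=S^\rho$ has independent coordinates. Put $F(T)=\langle h,A(T)\rangle\in[-1,1]$ and $\epsilon=\mathbb P(T\notin\mathcal G\mid S)$. If $\epsilon>1/2$, then $\operatorname{Var}(F\mid S)\le1\le4\epsilon$.

Otherwise, let $F_0$ be a median of $F$ given $S$ and $T\in\mathcal G$. The sets $\mathcal G\cap\{F\le F_0\}$ and $\mathcal G\cap\{F\ge F_0\}$ each have conditional probability at least $1/4$. The Hamming distance from $T$ to either set has variance at most $m/4$ by (F2). It vanishes with probability at least $1/4$, so its mean is at most $\sqrt m$.

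Let $\Delta$ be the larger of the two distances. For $T\in\mathcal G$, the hypothesis gives $(F-F_0)^2\le L(\Delta/m)^\kappa$. By Jensen's inequality,

$$\operatorname{Var}(F\mid S)\le L(2/\sqrt m)^\kappa+4\epsilon .$$

The right side does not depend on $h$, and $\mathbb E\epsilon\le1/m$ because $S^\rho$ has law $P^m$. ∎

*Proof of Corollary 6.2.* Let $\mathcal G$ contain the training sets whose feature matrix has operator norm at most $K\sqrt m$. Write $(e_i,e_i')$ for the gradient of the $i$th loss in $(Wx_i,b)$. The gradient of the average loss in $(W,b)$ is $\frac1m\sum_i(e_ix_i^\top,e_i')$. On $\mathcal G$, this linear function of $(e_i,e_i')_{i\le m}$ has operator norm at most $K/\sqrt m$.

It follows that the gradient is $K^3$-Lipschitz in the parameters. It also follows that two training sets in $\mathcal G$ differing in $k$ positions have gradients within $2K^2\sqrt{k/m}$ at every parameter value.

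In (i), projection does not increase distances. A step of size $r$ therefore turns a parameter distance $\Delta$ into at most $(1+rK^3)\Delta+2rK^2\sqrt{k/m}$. The final distance is at most $2K^3e^{K^4}\sqrt{k/m}$. In (ii), strong convexity bounds the distance between the two minimizers by $2K^3\sqrt{k/m}$.

Parameters at distance $\Delta$ give predictors at distance at most $K^2\Delta$ in $L^2(Q)$. Proposition 6.1 thus applies with $\kappa=1$ and $L=4K^{10}e^{2K^4}$. ∎
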